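# Linear Minimization Suffices for a Frank-Wolfe Approach to Abs-smooth Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

The Abs-Smooth Frank-Wolfe algorithm of Kreimeier, Pokutta, Walther, and Woodstock reduces a generalized Frank-Wolfe gap to $\mathcal O(1/\sqrt t)$ by solving $t$ piecewise linear problems over the feasible set to global optimality. We obtain the same rate for the same gap when $t$ counts *linear* minimizations, on any compact convex set. For a function with $s$ switching variables, gap $\varepsilon$ costs $\mathcal O((s+1)2^s\varepsilon^{-2})$ oracle calls, independently of the dimension. The factor $2^s$ disappears for maxima of smooth functions and for sums of their absolute values. Our bound holds at every output and for a whole range of step sizes at once, which makes every cluster point first-order minimal. We show that the original algorithm lacks this last property, and that $2^s$ calls are necessary for a guarantee like ours.

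## 1 Introduction

We consider the problem

$$\min_{x\in C} f(x),\tag{1}$$

where $C\subset\mathbb R^n$ is nonempty, compact and convex, and $f$ is *abs-smooth*, that is, composed of smooth operations and absolute values. Frank-Wolfe methods access $C$ through a *linear minimization oracle* (LMO), which maps $g\in\mathbb R^n$ to a point of $\operatorname{argmin}_{v\in C}\langle g,v\rangle$. For smooth nonconvex $f$, they reach Frank-Wolfe gap $\mathcal O(1/\sqrt t)$ with $t$ calls [12].

Kreimeier, Pokutta, Walther, and Woodstock [11] extended this rate to abs-smooth functions. Their algorithm, ASFW, gives up the LMO. Each iteration globally minimizes a piecewise linear, possibly nonconvex, model of $f$ over $C$. Their solver for this subproblem needs an inequality description of a polyhedral $C$ and finds a local minimizer. They conjecture that local minimizers suffice, and they ask for an analysis in terms of the number of switching variables. For convex $f$, Tadinada, Pokutta, and Walther [18] have since proved an $\mathcal O(1/t)$ rate that tolerates small errors in the subproblem. The fully composite method of [19] also uses a nonlinear subproblem over $C$.

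Methods for nonsmooth nonconvex problems that keep the LMO are typically slower. Smoothing gives $\mathcal O(\varepsilon^{-4})$ calls for composite problems with a linear inner map [17] and for nonconvex-concave saddle point problems [1]; see also [6]. General Lipschitz functions are treated in [3] under Goldstein stationarity. These results use their own stationarity measures, and they also apply when the number of kinks is large. The smooth complexity $\mathcal O(\varepsilon^{-2})$ is known when all kinks are concave [5, 13]. We are not aware of a dimension-free $\mathcal O(\varepsilon^{-2})$ LMO bound even for the maximum of two smooth nonconvex functions.

In this article we prove such a bound for all abs-smooth functions. Theorem 2.5 below improves the main theorem of [11] in three respects.

1. The piecewise linear oracle is replaced by the LMO with no loss in the rate, not even a logarithm. The dependence on the number of switching variables is explicit.
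2. The gap is bounded at every output, for all step sizes between a vanishing threshold and $1/4$. On each fixed problem, the gap at the threshold is $o(1/\sqrt t)$.
3. Every cluster point is first-order minimal. ASFW can converge to a point that is not, even with exact subproblem solutions.

We build on several earlier ideas. Freezing the signs of the switching variables is standard [8], and examining several pieces to obtain directional stationarity appears in [16]. Cutting planes in a multiplier space are used with an LMO in [4, 14], and for problems with few constraints in [20]. Asking only for sufficient descent or a certificate is the principle of lazy Frank-Wolfe methods [2].

A cutting-plane search restarted at each iterate would lose a factor $\log(1/\varepsilon)$. The closest precedent for avoiding such a loss is the work of Halbey, Welzel, and Pokutta [10] on convex minimization in fixed dimension. They save a logarithm by reusing LMO answers across searches while a primal region containing the minimizers shrinks. A nonconvex problem offers no such region. Our new ingredient is a rule for moving the stored points along with the iterate, so that the multiplier regions of all pieces expand by at most a constant factor per step.

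The rest of this section fixes notation and derives the representation of $f$ that we use. Section 2 presents and analyzes the algorithm. Section 3 contains the two negative results, and Section 4 concludes.

### 1.1 Abs-smooth functions and the generalized gap

Throughout, $D$ is the diameter of $C$ and $f_*$ is the optimal value of (1). The function $f$ is given by

$$z=F(x,z,|z|),\qquad f(x)=\varphi(x,z,|z|),\tag{2}$$

where $z\in\mathbb R^s$ contains the *switching variables* and $F_i$ depends only on $x$ and on $z_l,|z_l|$ with $l<i$. Letting $\varphi$ depend on $|z|$ does not enlarge the class of [11], and it lets $s$ count the absolute values. The maps $F$ and $\varphi$ are defined everywhere and have locally Lipschitz derivatives. This is the regularity behind estimate (3), on which [11] also relies.

The *abs-linearization* $\Delta f(x;\cdot)$ is the increment obtained by replacing $F$ and $\varphi$ by their first-order expansions at $(x,z(x),|z(x)|)$ and keeping the absolute values. By [7, Proposition 1], there is $\gamma\ge0$ such that

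$$|f(y)-f(x)-\Delta f(x;y-x)|\le\gamma\|y-x\|^2\qquad(x,y\in C).\tag{3}$$

The *generalized Frank-Wolfe gap* for the step size $\alpha\in(0,1]$ is

$$G_\alpha(x)=\max_{v\in C}\frac{-\Delta f(x;\alpha(v-x))}{\alpha}.\tag{4}$$

ASFW sets $x_{t+1}=x_t+\alpha_t(v_t-x_t)$, where $v_t$ attains $G_{\alpha_t}(x_t)$. For $\alpha_t=1/\sqrt{1+t}$, [11, Theorem 2.5] states that

$$\frac1t\sum_{k=0}^{t-1}G_{\alpha_k}(x_k)=\mathcal O(1/\sqrt t).\tag{5}$$

Abs-smooth functions are directionally differentiable [7]. A point $x\in C$ is *first-order minimal* if $f'(x;v-x)\ge0$ for all $v\in C$.

### 1.2 The branch form

**Definition 1.1 (Branch form).** A *branch form of size $(N,m)$* consists of an $(m-1)$-dimensional polytope $\Lambda\subset\{\lambda\in\mathbb R^m:\lambda_1=1\}$ and differentiable maps $c_1,\dots,c_N:\mathbb R^n\to\mathbb R^m$ such that

$$f(x)=\min_{1\le j\le N}h_j(x),\qquad h_j(x)=\max_{\lambda\in\Lambda}\langle\lambda,c_j(x)\rangle\qquad(x\in C),$$

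and such that $x\mapsto c_j'(x)^\top\lambda$ is $L$-Lipschitz on $C$, with one constant $L$ for all $j$ and all $\lambda\in\Lambda$. We call $h_j$ a *branch*.

**Proposition 1.2.** *Every function (2) has a branch form of size $(2^s,s+1)$.*

*Proof.* For $\sigma\in\{-1,1\}^s$ and $\Sigma=\operatorname{diag}(\sigma)$, let $z^\sigma(x)$ solve $z=F(x,z,\Sigma z)$, and put $f_\sigma(x)=\varphi(x,z^\sigma(x),\Sigma z^\sigma(x))$. By forward substitution, these maps are well defined and have locally Lipschitz derivatives.

For $e\in\mathbb R^s$, let $\tilde f(x,e)$ be the value obtained from (2) when $|z|$ is replaced by $|z|-e$. This function is locally Lipschitz, and $\tilde f(x,0)=f(x)$. Put
$$e_i^\sigma(x)=2\max\{0,-\sigma_iz_i^\sigma(x)\}.$$
Then $\Sigma z^\sigma=|z^\sigma|-e^\sigma$, so $f_\sigma(x)=\tilde f(x,e^\sigma(x))$. The maps $e^\sigma$ are bounded on $C$. Hence, for all sufficiently large $\rho$,

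$$f(x)\le f_\sigma(x)+\tfrac\rho2\|e^\sigma(x)\|_1=:h_\sigma(x)\qquad\text{for all }x\in C\text{ and all }\sigma.$$

If $\Sigma z(x)=|z(x)|$, then $z^\sigma(x)=z(x)$ and $e^\sigma(x)=0$, so equality holds. It remains to take $\Lambda=\{1\}\times[0,1]^s$ and $c_\sigma=(f_\sigma,-\rho\sigma_1z^\sigma_1,\dots,-\rho\sigma_sz^\sigma_s)$. ∎

The map $c_\sigma$ is evaluated by running the program for $f$ with frozen signs. Many objectives need far fewer branches.

**Example 1.3.** Let $u_i,\tilde u_i$ have Lipschitz gradients. The function
$$u_0+\sum_{i=1}^p|u_i|-\sum_{i=1}^r|\tilde u_i|$$
has a branch form of size $(2^r,p+1)$, with $\Lambda=\{1\}\times[-1,1]^p$. The function $\max_{i\le m}u_i$ has one of size $(1,m)$, with $c_1=(u_1,u_2-u_1,\dots,u_m-u_1)$ and a simplex $\Lambda$. Thus $N=1$ for LASSO, for $\ell_1$ phase retrieval, and for the MAXQ, Chained LQ and Chained Crescent 1 problems of [11].

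## 2 A Frank-Wolfe algorithm with linear subproblems

Fix a branch form, a starting point $x_0\in C$, and a constant $\Gamma>0$ with $\Gamma\ge LD^2$. Section 2.1 states the algorithm, Section 2.2 shows what its outputs certify, and Section 2.3 counts the LMO calls.

### 2.1 Motivating the algorithm

Calling the LMO on an arbitrary subgradient can fail [15, Example 1]. We instead search the multipliers of each branch. The search ends with a multiplier which proves that the branch offers little descent, or with enough LMO answers to assemble a descent step.

The state consists of a point $x\in C$, a level $\tau$, a scale $\beta\in(0,1]$, and a finite set $S\subset\mathbb R^n$ of displacements. We always write $\eta=\Gamma\beta^2$. The state is *admissible* if

$$f(x)\le\tau\le f(x_0),\qquad 0\in S,\qquad x+S\subset C,\qquad\|d\|\le\beta D\quad(d\in S).\tag{6}$$

For a branch $j$ and $\lambda\in\mathbb R^m$, define

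$$\begin{aligned}
g_j(\lambda)&=c_j'(x)^\top\lambda,& b_j(\lambda)&=\tau\lambda_1-\langle\lambda,c_j(x)\rangle,\\
w_j(\lambda)&=\max_{d\in S}\langle-g_j(\lambda),d\rangle,\qquad& q_j(\lambda)&=\eta\lambda_1-b_j(\lambda).
\end{aligned}$$

The maps $g_j,b_j,q_j$ are linear, and $w_j$ is nonnegative and sublinear. With $\widehat\Lambda=\operatorname{conv}(\{0\}\cup\Lambda)$, the search regions are the polytopes

$$B_j=\{\lambda\in\widehat\Lambda: b_j(\lambda)\le\eta,\ w_j(\lambda)\le\eta\},\qquad K_j=\{\lambda\in B_j:q_j(\lambda)\ge\eta/4\}.$$

All these objects refer to the current state.

Let $H$ be the maximum of $D\|c_j'(y)^\top\lambda\|$ and $f(x_0)-\langle\lambda,c_j(y)\rangle$ over all $j$, $y\in C$ and $\lambda\in\Lambda$. In an admissible state we have $b_j,w_j\le H$ on $\widehat\Lambda$, and therefore

$$(1+H/\eta)^{-1}\widehat\Lambda\subset B_j\subset\widehat\Lambda.\tag{7}$$

In particular, $B_j$ has positive volume in $\mathbb R^m$. The constant $H$ is used only in the analysis.

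**Algorithm 1: Test$(j)$**

1. While $\max_{B_j}q_j>\eta/2$:
   - Let $\lambda$ be the centroid of $K_j$.
   - Call the LMO on $g_j(\lambda)$, obtain $v$, and set $d=\beta(v-x)$.
   - If $\langle-g_j(\lambda),d\rangle\le\eta$, return "certified". Otherwise add $d$ to $S$.
2. Return a displacement
$$d_*\in\operatorname*{argmin}_{d\in\operatorname{conv}S}\ \max_{\lambda\in\Lambda}\big\langle\lambda,\ c_j(x)+\tfrac12c_j'(x)d\big\rangle.$$

Step 2 is a linear program in the weights of the stored displacements. It does not involve $C$.

**Algorithm 2: Multiscale Frank-Wolfe algorithm**

Set $x=x_0$, $\tau=f(x_0)$, $\beta=1$ and $S=\{0\}$. For each *stage* $k=0,1,2,\dots$:

1. *Reset.* Set $S\leftarrow(2^{-k}/\beta)S$, and then $\beta\leftarrow2^{-k}$.
2. *Trial.* Run Test$(1),\dots,$ Test$(N)$, stopping as soon as one returns a displacement.
3. *Move.* If a displacement $d_*$ was returned, set
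$$x\leftarrow x+\tfrac12d_*,\qquad\tau\leftarrow\tau-\tfrac14\eta,\qquad S\leftarrow\{0\}\cup\{\tfrac12d-\tfrac14d_*:d\in S\},$$
and go to Step 1.
4. *Doubling.* Otherwise, if $\beta<1$, set $\beta\leftarrow2\beta$ and go to Step 2.
5. *Output.* Otherwise, output $y_k=x$, record $\tau_k=\tau$, and end the stage.

A move goes only halfway along $d_*$ and then contracts the stored points toward the new iterate. As a result, both $d_*/4$ and $-d_*/4$ lie in the new $\operatorname{conv}S$. This two-sided information will keep the old cuts useful for every branch, including those that did not propose the move.

### 2.2 Optimality criterion: Certificates at all scales

By Definition 1.1, for $x,y\in C$ and $\lambda\in\widehat\Lambda$,

$$\big|\langle\lambda,\ c_j(y)-c_j(x)-c_j'(x)(y-x)\rangle\big|\le\tfrac12\lambda_1L\|y-x\|^2.\tag{8}$$

**Lemma 2.1 (Outcomes of a test).** *Run Test$(j)$ from an admissible state. The state remains admissible, and the following hold.*

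1. *If the test returns "certified", then $h_j(x+\alpha(u-x))\ge\tau-\frac{33}{32}\eta$ for all $u\in C$ and $\alpha\in[0,\beta/4]$.*
2. *If it returns $d_*$, then $f(x+\frac12d_*)\le\tau-\frac14\eta$.*

*Proof.* Adding $\beta(v-x)$ to $S$ preserves (6).

For the first claim, let $\lambda\in K_j$ be the last centroid. The inequality $q_j(\lambda)\ge\eta/4$ reads
$$\langle\lambda,c_j(x)\rangle\ge\lambda_1(\tau-\eta)+\eta/4.$$
It forces $\lambda\ne0$, so $\lambda_1>0$ and $\lambda/\lambda_1\in\Lambda$. The optimality of $v$ and the stopping condition give $\langle g_j(\lambda),u-x\rangle\ge-\eta/\beta$ for all $u\in C$. Hence, by (8),

$$\langle\lambda,c_j(x+\alpha(u-x))\rangle\ge\lambda_1(\tau-\eta)+\frac\eta4-\frac{\alpha\eta}\beta-\frac{\lambda_1\Gamma\alpha^2}2\ge\lambda_1\Big(\tau-\frac{33}{32}\eta\Big).$$

Dividing by $\lambda_1$ proves the claim.

For the second claim, let $\lambda\in\Lambda$ and $p=\max\{\eta,b_j(\lambda),w_j(\lambda)\}$. Then $(\eta/p)\lambda\in B_j$. Since the loop has ended, $q_j(\lambda)\le p/2$, that is, $b_j(\lambda)+p/2\ge\eta$. For each of the three possible values of $p$, this and $w_j\ge0$ imply
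$$b_j(\lambda)+\tfrac12w_j(\lambda)\ge\eta/2.$$
The minimax theorem now gives

$$\max_{\lambda\in\Lambda}\big\langle\lambda,c_j(x)+\tfrac12c_j'(x)d_*\big\rangle=\max_{\lambda\in\Lambda}\big(\tau-b_j(\lambda)-\tfrac12w_j(\lambda)\big)\le\tau-\frac\eta2.$$

As $L\|d_*\|^2\le\eta$, estimate (8) yields $f(x+\frac12d_*)\le h_j(x+\frac12d_*)\le\tau-\eta/2+\eta/8$. ∎

**Proposition 2.2 (Certificate).** *Every state of Algorithm 2 is admissible. With $a_k=2^{-k-3}$, each output satisfies $f(y_k)\le\tau_k$ and*

$$f(y_k+\alpha(u-y_k))\ge\tau_k-66\,\Gamma\alpha^2\qquad\text{for all }u\in C,\ \alpha\in[a_k,\tfrac14].\tag{9}$$

*Proof.* The initial state is admissible. Tests and doublings preserve (6). So do resets, because $2^{-k}/\beta\le1$ and $C$ is convex.

Consider a move to $x^+=x+d_*/2\in C$. Lemma 2.1 shows that $f(x^+)$ is at most the new level. For $d\in S$, the point $x^++d/2-d_*/4$ is the midpoint of $x^+$ and $x+d$, so it lies in $C$. Finally, $\|d/2-d_*/4\|\le\frac34\beta D$. Thus moves preserve (6).

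After the last reset of stage $k$, the pair $(x,\tau)$ stays equal to $(y_k,\tau_k)$, and every branch is certified at every scale $\beta\in\{2^{-k},2^{1-k},\dots,1\}$. For $\alpha\in[a_k,1/4]$, one of these scales satisfies $4\alpha\le\beta\le8\alpha$. Apply Lemma 2.1 at this scale and take the minimum over $j$. ∎

### 2.3 Convergence results

We use Grünbaum's inequality [9]: a halfspace whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume. The first lemma shows that a test can be expensive only if it shrinks $B_j$.

**Lemma 2.3 (Cost of a test).** *From an admissible state, Test$(j)$ terminates. If $B^{\rm in}$ and $B^{\rm out}$ denote $B_j$ at its start and end, the number of LMO calls it makes is at most*

$$5m+2.2\ln\frac{\operatorname{vol}B^{\rm in}}{\operatorname{vol}B^{\rm out}}.$$

*Proof.* Let $B^{(l)}$ and $K^{(l)}$ be the two regions just before the $l$-th call, if there is one. The loop condition provides $\mu\in B^{(l)}$ with $q_j(\mu)>\eta/2$. On $B^{(l)}$ we have $q_j\ge-b_j\ge-\eta$. Since $\frac56\cdot\frac\eta2-\frac\eta6=\frac\eta4$, it follows that
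$$\tfrac56\mu+\tfrac16B^{(l)}\subset K^{(l)}.$$
In particular, $K^{(l)}$ is a convex body.

Each call that does not certify adds a linear inequality which the current centroid violates. Therefore

$$6^{-m}\operatorname{vol}B^{(l)}\le\operatorname{vol}K^{(l)}\le(1-1/e)^{l-1}\operatorname{vol}B^{\rm in}.$$

Using $-1/\ln(1-1/e)<2.2$ and $2.2\ln6<4$, we obtain
$$l\le1+4m+2.2\ln(\operatorname{vol}B^{\rm in}/\operatorname{vol}B^{(l)}).$$
By (7), the right-hand side is bounded independently of $l$, so the test terminates. The bound follows from $B^{\rm out}\subset B^{(l)}$. ∎

The second lemma shows that the other steps undo little of this shrinkage. Its constant does not depend on the Lipschitz constant of $f$.

**Lemma 2.4 (Stability of the regions).** *Let $B_j^+$ denote the region after an update. For every branch $j$,*

- *a reset gives $B_j^+\subset B_j$;*
- *a doubling gives $B_j^+\subset4B_j$;*
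- *a move gives $B_j^+\subset5B_j$.*

*Proof.* A reset multiplies $S$ and $\beta$ by some $r\le1$. In terms of the old state, the new constraints are $b_j\le r^2\eta$ and $w_j\le r\eta$. After a doubling they are $b_j\le4\eta$ and $w_j\le4\eta$. The first two claims follow, because $\widehat\Lambda$ is convex and contains $0$.

Consider a move, and mark new quantities by $+$. Fix $\lambda\in B_j^+$, and write $g=g_j(\lambda)$ and $g^+=g_j^+(\lambda)$. The constraint $w_j^+(\lambda)\le\eta$ implies

$$\big\langle-g^+,\tfrac12d-\tfrac14d_*\big\rangle\le\eta\qquad(d\in\operatorname{conv}S).\tag{10}$$

Taking $d=0$ and $d=d_*$ gives $|\langle g^+,d_*\rangle|\le4\eta$. Substituting this into (10) gives $\langle-g^+,d\rangle\le4\eta$ for all $d\in S$. Moreover, $\|g-g^+\|\,\|d\|\le\frac12L\beta^2D^2\le\eta/2$. Hence $w_j(\lambda)\le\frac92\eta$.

Next, applying (8) at the base point $x^+$,

$$\begin{aligned}
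b_j(\lambda)&=b_j^+(\lambda)+\tfrac14\eta\lambda_1+\langle\lambda,c_j(x^+)-c_j(x)\rangle\\
&\le\eta+\tfrac14\eta+\tfrac12\langle g^+,d_*\rangle+\tfrac18\eta\ \le\ \tfrac{27}8\eta.
\end{aligned}$$

Thus $\lambda/5\in B_j$. ∎

We can now prove the main result.

**Theorem 2.5 (Convergence with linear minimization).** *Let $C$ be nonempty, compact and convex with diameter $D$. Let $f$ be abs-smooth with a branch form of size $(N,m)$; the size $(2^s,s+1)$ is always available. Let $\Gamma>0$ satisfy $\Gamma\ge LD^2$. Then every stage of Algorithm 2 terminates, and the following hold.*

1. *For every $k$ and every $\alpha\in[2^{-k-3},1/4]$,*
$$G_\alpha(y_k)\le(66\,\Gamma+\gamma D^2)\,\alpha.\tag{11}$$
2. *The total number $n_k$ of LMO calls up to the output $y_k$ satisfies*
$$n_k\le Nm\left(\frac{36\,(f(x_0)-f_*)}{\Gamma}\,4^k+5(k+2)^2+3\ln\Big(1+\frac H\Gamma\Big)\right).\tag{12}$$
*On each fixed problem, $n_k=o(4^k)$.*
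3. *Every cluster point of $(y_k)$ is first-order minimal.*

*Proof.* We first count trials. Call the trials between a reset and the next move or output a *sweep*. Suppose that a sweep of stage $i$ ends with a move at scale $2^{l-i}$. Then it has $l+1\le4^l$ trials and lowers $\tau$ by $4^{l-i-1}\Gamma$. Since $\tau\ge f_*$ and every test terminates, every stage terminates.

Put $\tau_{-1}=f(x_0)$ and $\delta_i=\tau_{i-1}-\tau_i\ge0$. The last sweep of stage $i$ has $i+1$ trials. So the number $T_k$ of trials in stages $0,\dots,k$ satisfies

$$T_k\le\frac4\Gamma\sum_{i=0}^k4^i\delta_i+\frac{(k+1)(k+2)}2.\tag{13}$$

Next, consider the potential $\Phi_j=\ln(\operatorname{vol}\widehat\Lambda/\operatorname{vol}B_j)\ge0$. Tests of any branch only enlarge $S$, so they do not decrease $\Phi_j$. By Lemma 2.4, neither do resets. Each trial is followed by at most one move or doubling, which decreases $\Phi_j$ by at most $m\ln5$. At the end of stage $k$ we have $\eta=\Gamma$, so (7) gives $\Phi_j\le m\ln(1+H/\Gamma)$.

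Consequently, the total increase of $\Phi_j$ during all runs of Test$(j)$ is at most $mT_k\ln5+m\ln(1+H/\Gamma)$. There are at most $T_k$ such runs. Summing Lemma 2.3 over these runs and over $j$, and using $5+2.2\ln5<9$, gives

$$n_k\le9NmT_k+3Nm\ln(1+H/\Gamma).$$

Together with (13), this yields

$$n_k\le Nm\left(\frac{36}\Gamma\sum_{i=0}^k4^i\delta_i+5(k+2)^2+3\ln\Big(1+\frac H\Gamma\Big)\right).\tag{14}$$

Since $\sum_i\delta_i\le f(x_0)-f_*$, we obtain (12). Since $\delta_i\to0$, we also have $4^{-k}\sum_{i\le k}4^i\delta_i\to0$, so $n_k=o(4^k)$.

For the gap, (3) and (9) show that for all $u\in C$ and $\alpha\in[a_k,1/4]$,

$$-\Delta f(y_k;\alpha(u-y_k))\le f(y_k)-f(y_k+\alpha(u-y_k))+\gamma D^2\alpha^2\le(66\Gamma+\gamma D^2)\alpha^2.$$

This is (11).

Finally, let $\bar y$ be a cluster point, and fix $u\in C$ and $\alpha\in(0,1/4]$. Inequality (9) applies for all large $k$, and $\tau_k\ge f(y_k)$. By continuity,
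$$f(\bar y+\alpha(u-\bar y))\ge f(\bar y)-66\Gamma\alpha^2.$$
Dividing by $\alpha$ and letting $\alpha\downarrow0$ gives $f'(\bar y;u-\bar y)\ge0$. ∎

Suppose also that $\Gamma\ge\gamma D^2$. Taking $\alpha=a_k$ in (11) shows that gap $\varepsilon\in(0,\Gamma]$ costs

$$\mathcal O\left(Nm\left[\frac{\Gamma\,(f(x_0)-f_*)}{\varepsilon^2}+\ln^2\frac{2\Gamma}\varepsilon+\ln\Big(1+\frac H\Gamma\Big)\right]\right)$$

LMO calls, with an absolute implied constant. Each trial needs at most $N$ Jacobians with $m$ rows each. By (13), the number of gradient evaluations of smooth scalar functions obeys the same bound.

For a direct comparison with (5), let $\hat x_t$ be the last output $y_k$ with $n_k\le t$, or $x_0$ if there is none. This is well defined because every stage calls the LMO.

**Corollary 2.6 (Rate per LMO call).** *Let $\alpha_t=1/\sqrt{1+t}$. For all sufficiently large $t$,*

$$G_{\alpha_t}(\hat x_t)\le\frac{66\Gamma+\gamma D^2}{\sqrt{1+t}}.$$

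*In particular, $(\hat x_t)$ satisfies (5). Moreover, if $\hat x_t=y_{k(t)}$, then $G_{a_{k(t)}}(\hat x_t)=o(1/\sqrt t)$.*

*Proof.* We have $k(t)\to\infty$ and $t<n_{k(t)+1}=o(4^{k(t)})$. Hence $a_{k(t)}=o(1/\sqrt t)$, and $\alpha_t\in[a_{k(t)},1/4]$ for large $t$. Apply (11). ∎

The same algorithm attains the convex rate of [18] with linear subproblems.

**Corollary 2.7 (Convex objectives).** *If $f$ is convex on $C$, then $f(\hat x_t)-f_*=\mathcal O(1/t)$. The branches need not be convex.*

*Proof.* In (9), let $u$ be a minimizer and $\alpha=a_k$. By convexity, the left-hand side is at most $(1-a_k)\tau_k+a_kf_*$. Thus
$$f(y_k)-f_*\le\tau_k-f_*\le66\Gamma a_k.$$
It follows that $\delta_i\le66\Gamma a_{i-1}$ for $i\ge1$, so $\sum_{i=1}^k4^i\delta_i\le33\Gamma2^k$. By (14), $n_k=\mathcal O(2^k)$, and therefore $a_{k(t)}=\mathcal O(1/t)$. ∎

**Remark 2.8.** Two requirements of the algorithm can be relaxed.

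1. *Exact centroids.* It suffices to query a point of $K_j$ such that every cut through it removes a fixed fraction of the volume. Only the constants in Lemma 2.3 change.

2. *Knowledge of $\rho$ and $\Gamma$.* For the form of Proposition 1.2, use the guesses $\rho=2^i$ and $\Gamma=4^i$, and restart with $i+1$ whenever a move results in $f(x)>\tau$. Since $L=\mathcal O(1+\rho)$, the guesses are valid for large $i$, so there are finitely many restarts.

   In the final run, $f(x)\le\tau$ always holds. The proof of (9) needs only $f\ge\min_\sigma h_\sigma$, which is true for every $\rho>0$. With $\kappa=\max\{1,LD^2/\Gamma\}$, the proofs of Lemma 2.1(1) and Lemma 2.4 apply with $\frac{33}{32}\kappa$ and $5\kappa$ in place of $\frac{33}{32}$ and $5$. The rates and the statement on cluster points therefore persist, with different constants.

## 3 Limits of the two subproblems

We now show that Theorem 2.5(3) fails for ASFW, and that the factor $N$ in (12) cannot be removed.

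### 3.1 Exact piecewise linear subproblems

**Proposition 3.1.** *Let $C=[-1,1]\times[0,1]^2$ and*

$$f(p,q,r)=p^2(2-q)+\tfrac13q^3+16q-\tfrac12|r-32q|.$$

*Run ASFW from $(1,\frac12,0)$ with $\alpha_t=1/\sqrt{1+t}$ and any choice of global subproblem solutions. The iterates converge to $0$. Neither this limit nor any iterate is first-order minimal.*

*Proof.* The last two terms of $f$ equal $\frac12\min\{r,64q-r\}$, and the abs-linearization reproduces them exactly. The first two terms have gradient $(2p(2-q),\,q^2-p^2,\,0)$. Write $x_t=(p_t,q_t,r_t)$.

The first subproblem minimizes $3p-\frac34q+\frac12\min\{r,64q-r\}$ over $C$. With the first entry of the minimum, the optimal value is $-15/4$, attained only at $(-1,1,0)$. With the second entry it is $-7/2$. So $x_1=(-1,1,0)$.

We prove by induction that, for $t\ge1$,

$$r_t=0,\qquad0<|p_t|\le\alpha_{t-1},\qquad\alpha_t/8\le q_t\le3\alpha_{t-1},\qquad q_t+|p_t|\ge\alpha_{t-1}.\tag{15}$$

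This holds for $t=1$. For $t\ge1$ we use the elementary inequalities
$$1-\alpha_t>\tfrac14,\qquad(1-\alpha_t)\alpha_{t-1}<\alpha_t,\qquad\alpha_{t-1}\le2\alpha_t.$$

Assume (15). Every $(p,q,r)\in x_t+\alpha_t(C-x_t)$ satisfies $r\le\alpha_t\le32(1-\alpha_t)q_t\le32q$. The subproblem is therefore linear, with cost vector $(2p_t(2-q_t),\,q_t^2-p_t^2,\,\frac12)$. Every solution has first coordinate $-\operatorname{sign}p_t$ and third coordinate $0$. Its second coordinate is $1$ if $q_t<|p_t|$ and $0$ if $q_t>|p_t|$. Hence $r_{t+1}=0$ and

$$|p_{t+1}|=\alpha_t-(1-\alpha_t)|p_t|\in(0,\alpha_t].$$

In all cases, including $q_t=|p_t|$, we also have

$$(1-\alpha_t)\max\{q_t,|p_t|\}\le q_{t+1}\le\max\{(1-\alpha_t)q_t,\ |p_t|+\alpha_t\}\le3\alpha_t.$$

The lower estimate gives $q_{t+1}\ge\alpha_{t-1}/8\ge\alpha_{t+1}/8$ and $q_{t+1}+|p_{t+1}|\ge\alpha_t$. This completes the induction.

By (15), $x_t\to0$, whereas $f'(0;(0,0,1))=-\frac12$. At every iterate $p_t\ne0$, so decreasing $|p|$ is a feasible descent direction. ∎

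Global subproblem solutions are also local ones. Thus the conjecture of [11, Section 3.2] is false when read as a statement about the iterates or their cluster points. This does not conflict with (5). The step sizes shrink so quickly that the model is never minimized over a region containing the descending piece. The doublings in Algorithm 2 prevent this.

### 3.2 Linear subproblems

Consider deterministic methods that know $f$ and a feasible starting point, access the feasible set only through an LMO, and must return a feasible point.

**Proposition 3.2.** *Let $s\ge1$ and $f(u,y)=(s-\frac12)u-\|y\|_1$ on $\mathbb R\times\mathbb R^s$. For every such method that starts at $0$ and makes fewer than $2^s$ calls, there are a polytope $C\subset[0,1]\times[-1,1]^s$ and an LMO for it such that the returned point $x$ satisfies*

$$G_\alpha(x)\ge\frac{\alpha}{10s}\qquad\text{for all }\alpha\in(0,1].$$

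*Proof.* Let $E=\{y\in[-1,1]^s:\|y\|_1\le s-1\}$, and define
$$C_0=\operatorname{conv}\big(\{0\}\cup(\{1\}\times E)\big),\qquad C_\sigma=\operatorname{conv}\big(C_0\cup\{(1,\sigma)\}\big)\quad(\sigma\in\{-1,1\}^s).$$
Answer every query $(g_0,g)$ with a minimizer over $C_0$.

Suppose that $g_i\sigma_i\ge0$ for some $i$. Replacing $\sigma_i$ by $0$ turns $(1,\sigma)$ into a point of $C_0$ with no larger cost, so the answer is also valid for $C_\sigma$. Each query therefore rules out at most one $\sigma$, and some $C=C_\sigma$ is consistent with all answers. Since $C_0$ is consistent too, the returned point $x=(u,y)$ lies in $C_0$. Thus $\|y\|_1\le(s-1)u$ and $f(x)\ge u/2\ge0$.

Here $\Delta f(x;d)=f(x+d)-f(x)$, and $f$ is positively homogeneous. Taking $v=0$ in (4) gives $G_\alpha(x)\ge u/2$. For $v=(1,\sigma)$, the triangle inequality gives $f((1-\alpha)x+\alpha v)\le-\alpha/2+2su$. Consequently,

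$$\alpha G_\alpha(x)\ge\alpha/2-2su\ge\alpha/2-4sG_\alpha(x).$$

Hence $G_\alpha(x)\ge\alpha/(2\alpha+8s)\ge\alpha/(10s)$. ∎

This function has a branch form of size $(2^s,1)$ with $L=\gamma=0$, so we may take $\Gamma=1/(700s)$. Then (11) bounds the gap by $66\alpha/(700s)<\alpha/(10s)$. Achieving (11) for even one step size therefore requires $2^s$ calls. On these instances $f(0)-f_*=\frac12$ and $H=\mathcal O(s^{3/2})$, so by (12) Algorithm 2 produces $y_0$ within $\mathcal O(s2^s)$ calls.

## 4 Summary and outlook

Linear minimization suffices to attain the smooth nonconvex Frank-Wolfe rate for the generalized gap of every abs-smooth function on every compact convex set. Nonsmoothness costs a factor $Nm\le(s+1)2^s$ in the number of oracle calls, and only a factor $m$ when one branch suffices. Certifying all scales also makes every cluster point first-order minimal, which the open-loop algorithm does not guarantee.

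Several questions remain. Our bounds count LMO calls and derivatives. They do not cover the centroid computations or the storage of $S$, and we have not tested the method numerically. Proposition 3.2 shows that an exponential term is unavoidable for the guarantee (11), but not that it must multiply $\varepsilon^{-2}$. It also leaves room for a bound polynomial in $s$ if the constant in (11) may grow with the Lipschitz constant of $f$. Finally, we do not know whether the factor $m$ in the leading term is necessary when $N=1$.
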